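# Calmness modulus of linear programs under row-wise perturbation patterns

Claude

*Autonomous unpublished manuscript*

**Abstract** We obtain an exact point-based formula for the calmness modulus of the optimal set (argmin) mapping of a finite linear program under any row-wise perturbation pattern. In such a pattern the objective vector and the left-hand sides of the constraints move independently along prescribed subspaces, and each constraint either has a free right-hand side or is not perturbed at all. This covers canonical perturbations, full perturbations, and every intermediate setting in which a chosen set of matrix entries is perturbed. The norms are arbitrary, and neither uniqueness of the optimal solution nor a constraint qualification is assumed. The formula uses graded multipliers of depth at most $n$, the number of variables. If the objective vector and the active rows are nonzero, depth $n-1$ suffices, and this bound is sharp. We also characterize calmness for every pattern. For rational data, calmness can be decided in polynomial time at relative interior points of the optimal set, whereas the problem is coNP-complete at arbitrary optimal points.

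**Keywords** Variational analysis · Calmness modulus · Linear programming · Structured perturbations · Computational complexity

**Mathematics Subject Classification** 90C31 · 49J53 · 49K40 · 90C05 · 90C60

## 1 Introduction

This paper determines the rate at which optimal solutions of a linear program can leave the nominal optimal set when a prescribed part of the data is perturbed. We deal with the problem

$$
\begin{array}{lll}
P(c,a,b): & \text{minimize} & c'x\\
& \text{subject to} & a_t'x\le b_t,\quad t\in T\setminus E,\\
& & a_t'x= b_t,\quad t\in E,
\end{array}\tag{1}
$$

where $x\in\mathbb R^n$, $T=\{1,\dots,m\}$, the set $E\subset T$ may be empty, and the prime denotes transposition. The optimal set of (1) is $\mathcal S(c,a,b)$. We fix a nominal parameter $\bar p=(\bar c,\bar a,\bar b)$ and a point $\bar x\in\mathcal S(\bar p)$. The objective is regarded as row number $0$, so we write $\bar a_0:=\bar c$ and $I_0:=I\cup\{0\}$ for $I\subset T$.

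A *row-wise pattern* consists of linear subspaces $V_t\subset\mathbb R^n$, $t\in T_0$, and a set $Z\subset T$ of unperturbed constraints, with $V_t=\{0\}$ for $t\in Z$. With $V:=\prod_{t\in T_0}V_t$, the space of perturbations is

$$
\mathcal V:=\{q=(u,v)\in V\times\mathbb R^T \mid v_t=0,\ t\in Z\}.
$$

We put $\bar p+q:=(\bar c+u_0,(\bar a_t+u_t)_{t\in T},\bar b+v)$ and denote by $\mathcal S_{\mathcal V}$ the restriction of $\mathcal S$ to $\bar p+\mathcal V$.

The two classical settings have $Z=\emptyset$ and $V_0=\mathbb R^n$. *Canonical perturbations* correspond to $V_t=\{0\}$ for all $t\in T$, and *full perturbations* to $V_t=\mathbb R^n$ for all $t\in T$. Coordinate subspaces $V_t$ select an arbitrary set of matrix entries, for instance the nonzero ones. The set $Z$ accommodates exact constraints such as $x\ge0$. The model does not include perturbations that tie different rows together, or perturbed rows with a fixed right-hand side.

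The spaces $\mathbb R^n$ and $\mathcal V$ carry arbitrary norms. By the *standard norm* on $\mathcal V$ we mean

$$
\|(u,v)\|=\max\Big\{\max_{t\in T_0}\|u_t\|_*,\ \max_{t\in T}|v_t|\Big\},
$$

where $\|\cdot\|_*$ is the dual norm. A number $\kappa\ge0$ is a *calmness constant* if

$$
d(x,\mathcal S(\bar p))\le\kappa\|q\|
$$

whenever $x\in\mathcal S(\bar p+q)$ and $(q,x)$ lies in some fixed neighborhood of $(0,\bar x)$ in $\mathcal V\times\mathbb R^n$. The mapping $\mathcal S_{\mathcal V}$ is *calm* at $(\bar p,\bar x)$ if such a constant exists. The infimum of these constants is the *calmness modulus* $\operatorname{clm}\mathcal S_{\mathcal V}(\bar p,\bar x)$, with $\inf\emptyset=+\infty$.

Under canonical perturbations calmness always holds, by a theorem of Robinson [16]. The modulus was computed in [4] for a unique optimal solution and in [5] without uniqueness.

For full perturbations of inequality-constrained problems with a unique solution, Cánovas, Hantoute, Parra and Toledo [4] characterized calmness, building on Robinson [15]. They also gave upper bounds on the modulus and showed that these can be strict. Cánovas, Henrion, Parra and Toledo [6] then characterized the attainment of the upper bound through a critical size of the objective vector, and derived lower bounds. These two papers are the closest antecedents of ours. Fully perturbed feasible sets are studied in [3,7]. Hladík [12] considers entrywise perturbation patterns for the worst-case optimal value.

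Our main result, Theorem 3.1, gives the exact modulus, finite or not, for every row-wise pattern and every optimal point. The difficulty lies in the intermediate patterns. Under full perturbations a Fritz John multiplier and one correction term are enough (Corollary 5.2). When only some entries move, the multipliers of the perturbed problems may spread over $n$ orders of magnitude, all of which are needed to attain the modulus (Example 3.1). Theorem 4.1 extends the calmness characterization of [4] to the same generality.

Several ingredients of the proofs come from earlier work. The use of Karush–Kuhn–Tucker (KKT) index sets follows [4,5]. Rational and Laurent series solutions of one-parameter linear programs go back to Jeroslow [14] and were developed for singularly perturbed programs in [1,9]. Replacing a variable coefficient vector by the vertices of a polytope is the device of generalized linear programming [8, Chap. 22]. The iteration in Sect. 4 is in the spirit of facial reduction [2].

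Section 2 collects notation and known results. Section 3 proves the formula and the sharpness of the depth bound. Section 4 characterizes calmness and states the complexity of deciding it. Section 5 applies the formula to obtain two-sided bounds and to treat full perturbations. The complexity proof is given in an appendix (Sect. 6).

## 2 Preliminaries

We write conv, span, ri and bd for convex hull, linear hull, relative interior and boundary. Empty sums are zero, and $\operatorname{span}\emptyset=\{0\}$. The unit coordinate vectors are $e_1,\dots,e_n$.

Let $\bar F$ and $\bar S$ be the nominal feasible and optimal sets, and let $\bar T\supset E$ be the set of active indices at $\bar x$. The tangent cones to $\bar F$ and $\bar S$ at $\bar x$ are

$$
C_F=\{h\mid \bar a_t'h\le0,\ t\in\bar T;\ \ \bar a_t'h=0,\ t\in E\},\qquad C_S=\{h\in C_F\mid \bar c'h=0\}.
$$

They are generated by $\bar F-\bar x$ and $\bar S-\bar x$, and $\bar c'h\ge0$ on $C_F$. Since $\bar S$ and $\bar x+C_S$ coincide near $\bar x$,

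$$
d(x,\bar S)=d(x-\bar x,C_S)\quad\text{for } x \text{ close to }\bar x.\tag{2}
$$

For $I\subset T$, a vector $\lambda\in\mathbb R^I$ is *sign-feasible* if $\lambda_t\ge0$ for $t\notin E$. Put

$$
K(I):=\Big\{\sum_{t\in I}\lambda_t\bar a_t\ \Big|\ \lambda\in\mathbb R^I\text{ is sign-feasible}\Big\}.
$$

The KKT conditions say that a point of $\bar F$ with active index set $I$ is optimal if and only if $-\bar c\in K(I)$. We also use their counterparts for other linear programs.

**Proposition 2.1** (Hoffman [13]) *For every consistent finite system of linear equations and inequalities there is $H\ge0$ such that the distance from any point to the solution set is at most $H$ times the largest constraint violation at that point.*

For comparison, we recall the results that we extend. When $E=\emptyset$, the *Slater constraint qualification* (SCQ) means that some point satisfies all nominal constraints strictly. With $d_*$ the distance associated with $\|\cdot\|_*$, let

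$$
\gamma(D):=\frac{1}{d_*\big(0,\operatorname{bd}\operatorname{conv}\{\bar a_t,\ t\in\bar T;\ -\bar a_t,\ t\in D\}\big)}.
$$

**Proposition 2.2** [4, Theorems 4.1 and 4.2] *Consider full perturbations with the standard norm, and assume $E=\emptyset$ and $\bar S=\{\bar x\}$. Then $\mathcal S$ is calm at $(\bar p,\bar x)$ if and only if the SCQ holds or $\bar F=\{\bar x\}$. In the first case,*

$$
\operatorname{clm}\mathcal S(\bar p,\bar x)\le(\|\bar x\|+1)\max\{\gamma(D)\mid D\subset\bar T,\ |D|\le n,\ -\bar c\in K(D)\}.\tag{3}
$$

*In the second case, $\operatorname{clm}\mathcal S(\bar p,\bar x)\le(\|\bar x\|+1)\gamma(\emptyset)$.*

## 3 Calmness modulus via graded multipliers

Suppose that a perturbation has size $\varepsilon$ and that the multiplier of row $t$ behaves like $\lambda_t\varepsilon^{\ell_t}$. The following definition records the relations that the leading terms must satisfy.

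**Definition 3.1** Let $u\in V$ and $D\subset T$. Assign to each $t\in D_0$ a *weight* $\lambda_t\ne0$, positive unless $t\in E$, and an integer *level* $\ell_t$, with $\min_{t\in D_0}\ell_t=0$. With $t$ ranging over $D_0$, put

$$
L_k:=\{t\mid \ell_t=k\},\qquad A_k:=\sum_{t\in L_k}\lambda_t\bar a_t,\qquad B_k:=\sum_{t\in L_k}\lambda_tu_t,
$$

$$
W_k:=\operatorname{span}\{\bar a_t\mid \ell_t\le k-1\}+\sum_{\ell_t\le k-2}V_t .
$$

We call $(\lambda,\ell)$ a *graded multiplier* for $(u,D)$ if

$$
A_k+B_{k-1}\in W_k\tag{$R_k$}
$$

for all $k\ge0$. Its *depth* is $\max_{t\in D_0}\ell_t$.

For depth $N$, only $(R_0),\dots,(R_{N+1})$ impose conditions. An ordinary KKT multiplier with support $D$, completed by $\lambda_0=1$, is a graded multiplier of depth $0$ for $(0,D)$.

For $q=(u,v)\in\mathcal V$, $h\in\mathbb R^n$ and $D\subset\bar T$, we consider the linearized system

$$
\bar a_t'h+u_t'\bar x\le v_t,\quad t\in\bar T,\qquad\text{with equality for }t\in D\cup E.\tag{4}
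$$

The first lemma constructs perturbed problems from a graded multiplier. It places no restriction on the depth or on $|D|$.

**Lemma 3.1** *Assume that $(q,h,D)$ satisfies (4) and that $(u,D)$ has a graded multiplier. Then $d(h,C_S)\le\kappa\|q\|$ for every calmness constant $\kappa$.*

*Proof* Let $N$ be the depth. For $0\le k\le N+1$, write $(R_k)$ as

$$
A_k+B_{k-1}+\sum_{\ell_t\le k-1}\mu_{tk}\bar a_t+\sum_{\ell_t\le k-2}w_{tk}=0,\qquad \mu_{tk}\in\mathbb R,\ w_{tk}\in V_t.
$$

Multiplying by $\varepsilon^k$ and adding gives $\sum_{t\in D_0}(\lambda_t(\varepsilon)\bar a_t+w_t(\varepsilon))=0$, where

$$
\lambda_t(\varepsilon):=\varepsilon^{\ell_t}\lambda_t+\sum_{k=\ell_t+1}^{N+1}\varepsilon^k\mu_{tk},\qquad
w_t(\varepsilon):=\varepsilon^{\ell_t+1}\lambda_tu_t+\sum_{k=\ell_t+2}^{N+1}\varepsilon^kw_{tk}.
$$

For small $\varepsilon>0$, $\lambda_t(\varepsilon)$ has the sign of $\lambda_t$. Define $u_t(\varepsilon):=w_t(\varepsilon)/(\varepsilon\lambda_t(\varepsilon))$ for $t\in D_0$ and $u_t(\varepsilon):=u_t$ otherwise. Then $u(\varepsilon)\in V$, $u(\varepsilon)\to u$ as $\varepsilon\downarrow0$, and

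$$
\sum_{t\in D_0}\lambda_t(\varepsilon)\big(\bar a_t+\varepsilon u_t(\varepsilon)\big)=0.\tag{5}
$$

Put $x_\varepsilon:=\bar x+\varepsilon h$ and $v_t(\varepsilon):=v_t+u_t(\varepsilon)'x_\varepsilon-u_t'\bar x$ for $t\in T$. The latter vanishes for $t\in Z$. Hence $q(\varepsilon):=(u(\varepsilon),v(\varepsilon))$ belongs to $\mathcal V$ and tends to $q$.

In the problem with parameter $\bar p+\varepsilon q(\varepsilon)$, the residual of constraint $t$ at $x_\varepsilon$ equals

$$
\bar a_t'\bar x-\bar b_t+\varepsilon(\bar a_t'h+u_t'\bar x-v_t).
$$

By (4), $x_\varepsilon$ is feasible for small $\varepsilon$, and the constraints in $D$ are active. Dividing (5) by $\lambda_0(\varepsilon)>0$ gives the KKT conditions, so $x_\varepsilon$ is optimal. By (2),

$$
\varepsilon\, d(h,C_S)\le\kappa\varepsilon\|q(\varepsilon)\|
$$

for small $\varepsilon$. Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. □

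The multipliers along an arbitrary sequence of perturbations need not behave like integer powers of the perturbation size. Since the rows move independently, an arbitrarily small change of direction restores this behavior.

**Lemma 3.2** *Let $I\subset T$, let $0<\varepsilon_r\to0$, and let $u^r\to u$ in $V$. Suppose that*

$$
\bar c+\varepsilon_ru^r_0+\sum_{t\in I}\lambda^r_t(\bar a_t+\varepsilon_ru_t^r)=0
$$

*for sign-feasible vectors $\lambda^r\in\mathbb R^I$. Then every neighborhood of $u$ in $V$ contains some $\tilde u$ such that $(\tilde u,D)$ has a graded multiplier for some $D\subset I$ with $|D|\le n$.*

*Proof* Put $\lambda^r_0=1$. After passing to a subsequence, there are signs $\sigma_t\in\{-1,1\}$, equal to $1$ for $t\notin E$, such that $\sigma_t\lambda_t^r\ge0$ for all $r$ and $t\in I_0$.

For each $t\in I_0$, choose a polytope $U_t\subset V_t$, as small as desired, that is a neighborhood of $u_t$ in $V_t$. Denote its vertices by $z_{tj}$. For large $r$ we have $u^r_t\in U_t$, so the system

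$$
\sum_{t\in I_0}\sum_j\sigma_t\mu_{tj}(\bar a_t+\varepsilon z_{tj})=0,\qquad \sum_j\mu_{0j}=1\tag{6}
$$

has a solution $\mu\ge0$ for $\varepsilon=\varepsilon_r$. By Carathéodory's theorem, it has one whose positive entries correspond to linearly independent columns. There are at most $n+1$ such entries.

Along a further subsequence, these columns have the same indices for all $r$, and the same equations of (6) determine a nonsingular square subsystem. By Cramer's rule, the positive entries are the values at $\varepsilon_r$ of rational functions $\mu_{tj}(\varepsilon)$. Set the other $\mu_{tj}(\varepsilon)$ equal to zero.

A rational function either vanishes identically or has a constant nonzero sign on some interval $(0,\delta)$. Therefore $\mu(\varepsilon)$ solves all of (6), with the same positive entries, for all small $\varepsilon>0$.

The indices $t$ having a positive entry form a set $D_0$ that contains $0$, and $|D|\le n$. For $t\in D_0$ define

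$$
\lambda_t(\varepsilon):=\sigma_t\sum_j\mu_{tj}(\varepsilon),\qquad
u_t(\varepsilon):=\frac{\sum_j\mu_{tj}(\varepsilon)z_{tj}}{\sum_j\mu_{tj}(\varepsilon)}\in U_t .
$$

These functions satisfy (5). Each $u_t(\cdot)$ is rational and stays bounded as $\varepsilon\downarrow0$. It is therefore analytic at $0$, with Taylor coefficients in $V_t$. Put $\tilde u_t:=u_t(0)\in U_t$ for $t\in D_0$ and $\tilde u_t:=u_t$ otherwise.

Multiply all $\lambda_t(\varepsilon)$ by a common power of $\varepsilon$ so that their least order at $0$ is zero. Let $\lambda_t\varepsilon^{\ell_t}$ be the leading term of $\lambda_t(\varepsilon)$. The weights $\lambda_t$ have the required signs. The contribution of row $t$ to the coefficient of $\varepsilon^k$ in (5)

- is zero if $\ell_t>k$;
- equals $\lambda_t\bar a_t$ if $\ell_t=k$;
- lies in $\lambda_t\tilde u_t+\mathbb R\bar a_t$ if $\ell_t=k-1$;
- lies in $\mathbb R\bar a_t+V_t$ if $\ell_t\le k-2$.

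This coefficient vanishes, which gives $(R_k)$ for $(\tilde u,D)$. □

The next lemma removes unnecessary levels.

**Lemma 3.3** *Suppose that $(u,D)$ has a graded multiplier. Then every neighborhood of $u$ in $V$ contains some $\tilde u$ such that $(\tilde u,D)$ has a graded multiplier of depth at most $n$. If $\bar a_t\ne0$ for all $t\in D_0$, the depth can be taken to be at most $n-1$.*

*Proof* Let $(\lambda,\ell)$ have depth $N$. If $A_k\notin W_k$ for all $k=1,\dots,N$, then the spaces $\operatorname{span}\{\bar a_t\mid\ell_t\le k\}$, $k=0,\dots,N$, increase strictly. Thus

$$
N\le n-\dim\operatorname{span}\{\bar a_t\mid t\in L_0\},
$$

which gives both bounds. By induction on $N$, it suffices to show that, if $A_k\in W_k$ for some $1\le k\le N$, then an arbitrarily small change of $u$ allows us to lower the depth by one.

Fix such a $k$. By $(R_k)$, we also have $B_{k-1}\in W_k$. Using $A_k\in W_k$ and $(R_{k+1})$, write

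$$
A_k=\sum_{t\in L_{k-1}}\alpha_t\bar a_t+\sum_{t\in L_{k-2}}y_t+\omega_1,\qquad
A_{k+1}+B_k=\sum_{t\in L_{k-1}}y_t+\omega_2,
$$

where $y_t\in V_t$, $\omega_1\in W_{k-1}$ and $\omega_2\in W_k+\operatorname{span}\{\bar a_t\mid t\in L_k\}$. For small $\delta>0$ define

$$
(\tilde\lambda_t,\tilde\ell_t):=
\begin{cases}
(\lambda_t,\ \ell_t), & \ell_t\le k-2,\\
(\lambda_t-\delta\alpha_t,\ \ell_t), & \ell_t=k-1,\\
(\delta\lambda_t,\ \ell_t-1), & \ell_t\ge k.
\end{cases}
$$

Put $\tilde u_t:=(\lambda_tu_t-\delta y_t)/\tilde\lambda_t$ for $t\in L_{k-2}\cup L_{k-1}$, and $\tilde u_t:=u_t$ otherwise. The weights keep their signs, the new depth is $N-1$, and $\tilde u\to u$ in $V$ as $\delta\downarrow0$.

The new subspaces are

$$
\tilde W_j=W_j\ \ (j<k),\qquad \tilde W_k=W_k+\operatorname{span}\{\bar a_t\mid t\in L_k\},\qquad \tilde W_j=W_{j+1}\ \ (j>k).
$$

Substitution gives

$$
\tilde A_j+\tilde B_{j-1}=
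\begin{cases}
A_j+B_{j-1}, & j\le k-2,\\
A_{k-1}+B_{k-2}+\delta\omega_1, & j=k-1,\\
B_{k-1}+\delta\omega_2, & j=k,\\
\delta(A_{j+1}+B_j), & j\ge k+1.
\end{cases}
$$

In each case this vector belongs to $\tilde W_j$. Hence $(\tilde\lambda,\tilde\ell)$ is a graded multiplier for $(\tilde u,D)$. □

We can now state the main result. Let $\mathcal G_N$ be the set of pairs $(q,h)\in\mathcal V\times\mathbb R^n$, with $q=(u,v)$, for which there is $D\subset\bar T$ such that $|D|\le n$, system (4) holds, and $(u,D)$ has a graded multiplier of depth at most $N$. By the KKT conditions and Carathéodory's theorem, $(0,0)\in\mathcal G_N$. Define

$$
\kappa_N:=\sup\{d(h,C_S)\mid (q,h)\in\mathcal G_N,\ \|q\|\le1\}\in[0,+\infty].\tag{7}
$$

**Theorem 3.1** *For every row-wise pattern, every $\bar x\in\mathcal S(\bar p)$, and arbitrary norms on $\mathbb R^n$ and $\mathcal V$,*

$$
\operatorname{clm}\mathcal S_{\mathcal V}(\bar p,\bar x)=\kappa_n .
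$$

*If $\bar c\neq0$ and $\bar a_t\ne0$ for all $t\in\bar T$, the modulus also equals $\kappa_{n-1}$.*

*Proof* Let $N=n$, or $N=n-1$ under the additional assumption. Lemma 3.1 gives $\kappa_N\le\operatorname{clm}\mathcal S_{\mathcal V}(\bar p,\bar x)$. For the reverse inequality we may assume $\kappa_N<+\infty$.

If $(\lambda,\ell)$ is a graded multiplier for $(u,D)$ and $s>0$, the weights $s^{\ell_t}\lambda_t$ with the same levels form one for $(su,D)$. So $\mathcal G_N$ is a cone, and

$$
d(h,C_S)\le\kappa_N\|q\|\quad\text{for }(q,h)\in\mathcal G_N\text{ with } q\ne0.\tag{8}
$$

Suppose that some $\kappa>\kappa_N$ is not a calmness constant. Then there are $0<\varepsilon_r\to0$, unit vectors $q^r=(u^r,v^r)\in\mathcal V$, and points $x^r\in\mathcal S(\bar p+\varepsilon_rq^r)$ such that $x^r\to\bar x$ and $d(x^r,\bar S)>\kappa\varepsilon_r$.

After passing to a subsequence, $q^r$ converges to a unit vector $q=(u,v)$, and the active index set of $x^r$ is a fixed set $I$ with $E\subset I\subset\bar T$. Put $h^r:=(x^r-\bar x)/\varepsilon_r$. This sequence need not be bounded. By (2), $d(h^r,C_S)>\kappa$ for large $r$.

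The KKT conditions at $x^r$ allow us to apply Lemma 3.2 and then Lemma 3.3. We obtain $\tilde u$ arbitrarily close to $u$, and $D\subset I$ with $|D|\le n$, such that $(\tilde u,D)$ has a graded multiplier of depth at most $N$. Put $\tilde v_t:=v_t+(\tilde u_t-u_t)'\bar x$. Since $\|q\|=1$, we can choose $\tilde u$ so that

$$
(\tilde u,\tilde v)\ne0\qquad\text{and}\qquad\kappa_N\|(\tilde u,\tilde v)\|<\kappa.\tag{9}
$$

Define $\tilde v^r_t:=v^r_t+\tilde u_t'\bar x-(u_t^r)'x^r$ for $t\in T$. Then $(\tilde u,\tilde v^r)\in\mathcal V$ and $\tilde v^r\to\tilde v$. For $t\in\bar T$,

$$
\bar a_t'h^r+\tilde u_t'\bar x-\tilde v^r_t=\frac{(\bar a_t+\varepsilon_ru^r_t)'x^r-(\bar b_t+\varepsilon_rv^r_t)}{\varepsilon_r}.
$$

This quantity is nonpositive, and it vanishes for $t\in I\supset D\cup E$. Hence $((\tilde u,\tilde v^r),h^r)\in\mathcal G_N$. By (8),

$$
\kappa<d(h^r,C_S)\le\kappa_N\|(\tilde u,\tilde v^r)\|
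$$

for large $r$. Letting $r\to\infty$ contradicts (9). □

*Remark 3.1* Apart from the pattern and the norms, (7) involves only $\bar x$, $\bar c$ and the active nominal rows. There are finitely many choices of $D$ and $\ell$, and for each of them the $W_k$ are fixed subspaces. The modulus is thus the largest of the values of finitely many finite-dimensional programs. These are nonconvex in general, and we do not claim that they can be solved efficiently.

The following example shows that $n-1$ cannot be replaced by $n-2$, even for a unique solution and a pattern lying between canonical and full perturbations. For $n=2$, the nominal problem is that of [4, Example 4.4] with the variables interchanged.

*Example 3.1* Let $n\ge2$. Use the Euclidean norm on $\mathbb R^n$ and the standard norm on $\mathcal V$, and consider

$$
\begin{array}{lll}
\text{minimize} & x_n\\
\text{subject to} & x_1\le0 & (t=1),\\
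& \tfrac12x_j\le0 & (t=j,\ \ j=2,\dots,n),\\
& -x_j\le0 & (t=n+j,\ \ j=1,\dots,n).
\end{array}
$$

Here $\bar F=\bar S=\{0\}$. Take $Z=\emptyset$, $V_0=\mathbb R^n$, $V_j=\mathbb Re_{j+1}$ for $1\le j\le n-1$, and $V_t=\{0\}$ otherwise. We claim that

$$
\kappa_{n-2}\le\sqrt{4n-6}<\sqrt{4n-3}=\operatorname{clm}\mathcal S_{\mathcal V}(\bar p,0).
$$

Every $h$ occurring in (7) satisfies $|h_1|\le1$ and $-1\le h_j\le2$ for $j\ge2$. Hence $\|h\|^2\le4n-3$.

To attain this value, take $D=\{1,\dots,n-1,n+1\}$, all weights equal to $1$, and

$$
\ell_{n+1}=0,\qquad \ell_j=j-1\ \ (1\le j\le n-1),\qquad \ell_0=n-1.
$$

Let $u_j=-\frac12e_{j+1}$ for $1\le j\le n-2$, $u_{n-1}=-e_n$, and $u_t=0$ otherwise. Then $A_k+B_{k-1}=0$ for every $k$. System (4) holds with $h=(1,2,\dots,2)'$, $v_{n+1}=-1$ and all other $v_t=1$. So the modulus is $\sqrt{4n-3}$.

Now consider any graded multiplier whose set $D$ contains none of $n+2,\dots,2n$. For $j\ge2$, the $j$-th coordinates of the vectors $\bar a_t$, $t\in D_0$, are nonnegative. Let $k_j$ be the lowest level at which one of them is positive, if there is such a level. Since $\bar c=e_n$, the level $k_n$ exists and $k_n\le\ell_0$.

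Suppose that $k_j$ exists and $k_j\le\ell_0$. The $j$-th coordinate of $A_{k_j}$ is positive, while that of every $\bar a_t$ of lower level is zero. By $(R_{k_j})$, some $t$ with $\ell_t<k_j$ must have $V_t\not\perp e_j$. This index is not $0$, so it is $j-1$. If $j-1\ge2$, then $k_{j-1}=\ell_{j-1}$ and the argument can be repeated. We obtain

$$
\ell_1<\ell_2<\dots<\ell_{n-1}<\ell_0,
$$

so the depth is at least $n-1$.

Consequently, depth at most $n-2$ forces $n+j\in D$ for some $j\ge2$. In (7) this gives $|h_j|\le1$, and therefore $\|h\|^2\le4n-6$.

## 4 Calmness under row-wise patterns

In this section we characterize the finiteness of the modulus without reference to weights or levels.

Given $I\subset T$ and a subspace $M\subset\mathbb R^n$, let $J(I,M)$ be the union of the supports of all sign-feasible $\lambda\in\mathbb R^I$ with $\sum_{t\in I}\lambda_t\bar a_t\in M$. We call such a $\lambda$ a *witness* for each index in its support. Define

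$$
M_0:=\{0\},\qquad M_{k+1}:=\sum_{t\in J(I,M_k)}V_t.\tag{10}
$$

These subspaces form a nondecreasing sequence, which is constant as soon as two consecutive terms agree. Hence $M_n=M_{n+1}$, and we put $M(I):=M_n$. By induction, $I\subset I'$ implies $M(I)\subset M(I')$.

**Lemma 4.1** *For $I\subset T$, the following are equivalent:*

*(i) $(u,D)$ has a graded multiplier for some $u\in V$ and $D\subset I$;*

*(ii) $-\bar c\in K(I)+M(I)$;*

*(iii) $(0,D)$ has a graded multiplier for some $D\subset I$.*

*Proof* (i)⇒(ii). Put $M=M(I)$ and $J=J(I,M)$, so that $V_t\subset M$ for $t\in J$. Since $0\notin J$, there is a least $k$ with $L_k\not\subset J$. All indices of lower level belong to $J$, so $(R_k)$ gives

$$
\sum_{t\in L_k\setminus J}\lambda_t\bar a_t+\sum_{t\in J}\mu_t\bar a_t\in M
$$

for some $\mu\in\mathbb R^J$. By adding to $\mu$ a large multiple of a witness for each $t\in J\setminus E$, we may assume that $\mu$ is sign-feasible. If $0\notin L_k$, this relation would provide a witness for the indices in $L_k\setminus J$, contrary to the definition of $J$. So $0\in L_k$, and division by $\lambda_0$ gives (ii).

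(ii)⇒(iii). For $k=0,\dots,n-1$ in turn, list a witness for each index of $J(I,M_k)$, with $0$-th entry zero. Append the vector supplied by (ii), which has $0$-th entry one and combines the $\bar a_t$, $t\in I_0$, into an element of $M_n$. Call the resulting list $\lambda^0,\dots,\lambda^s$. For each $j$, the vector $\sum_t\lambda^j_t\bar a_t$ lies in the sum of the $V_t$ with $t$ in the supports of $\lambda^0,\dots,\lambda^{j-1}$.

Let $D_0$ be the union of all the supports. If $t$ first occurs in the support of $\lambda^j$, give it weight $\lambda_t^j$ and level $2j$. Indices that occur earlier have level at most $2j-2$, so $A_{2j}\in W_{2j}$. The odd levels are empty, and all $B_k$ vanish because $u=0$. Thus every $(R_k)$ holds. A common shift makes the lowest level zero.

(iii)⇒(i) is immediate. □

For $h\in C_F$ put $I(h):=\{t\in\bar T\mid\bar a_t'h=0\}$. Then $T^*:=\bigcap_{h\in C_F}I(h)$ is the set of constraints that are active on all of $\bar F$.

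**Theorem 4.1** *For every row-wise pattern and every $\bar x\in\bar S$, the following are equivalent:*

*(i) $\mathcal S_{\mathcal V}$ is calm at $(\bar p,\bar x)$;*

*(ii) $-\bar c\notin K(I(h))+M(I(h))$ for every $h\in C_F\setminus C_S$.*

*If $\bar x\in\operatorname{ri}\bar S$, in particular if $\bar S=\{\bar x\}$, they are also equivalent to*

*(iii) $C_F\subset C_S+M(T^*)^\perp$.*

*Proof* (i)⇒(ii). Let $h\in C_F$ and $-\bar c\in K(I(h))+M(I(h))$. By Lemma 4.1, $(0,D)$ has a graded multiplier for some $D\subset I(h)$. System (4) holds with $q=0$, so Lemma 3.1 gives $h\in C_S$.

(ii)⇒(i). Let $D\subset\bar T$ be such that some $(u,D)$ has a graded multiplier, and put

$$
C_D:=\{g\in C_F\mid \bar a_t'g=0,\ t\in D\}.
$$

Every $g\in C_D$ satisfies $D\subset I(g)$. Lemma 4.1 and (ii) therefore give $C_D\subset C_S$. By Proposition 2.1, there is a constant $H_D$ such that every solution of (4) satisfies

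$$
d(h,C_S)\le d(h,C_D)\le H_D\max_{t\in T}|v_t-u_t'\bar x|.
$$

There are finitely many sets $D$, so $\kappa_n<+\infty$. Theorem 3.1 gives (i).

(ii)⇒(iii). Write $M^*=M(T^*)$ and let $g\in C_F$. The function $h\mapsto\bar c'h$ is nonnegative on the nonempty polyhedron $C_F\cap(g+(M^*)^\perp)$, so it has a minimizer $h$ there. The KKT conditions give

$$
-\bar c\in K(I(h))+M^*\subset K(I(h))+M(I(h)).
$$

By (ii), $h\in C_S$. Hence $g\in C_S+(M^*)^\perp$.

(iii)⇒(ii), when $\bar x\in\operatorname{ri}\bar S$. Now $C_S$ is a subspace, so it is orthogonal to $\bar a_t$ for all $t\in\bar T_0$. By (iii),

$$
M^*\cap\operatorname{span}\{\bar a_t\mid t\in\bar T_0\}\subset C_F^\perp.\tag{11}
$$

Suppose that $\lambda\in\mathbb R^{\bar T}$ is sign-feasible and $\sum_t\lambda_t\bar a_t\in M^*$. For every $h\in C_F$, the nonpositive numbers $\lambda_t\bar a_t'h$ add up to zero by (11). So $\lambda$ is supported in $T^*$. Thus $J(\bar T,M^*)=J(T^*,M^*)$, and induction in (10) gives $M(\bar T)\subset M^*$.

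Finally, let $h\in C_F$ and suppose that $\bar c+z\in M(I(h))$ for some $z\in K(I(h))$. Then $\bar c+z\in M^*$, and (11) gives $0=(\bar c+z)'h=\bar c'h$. Hence $h\in C_S$. □

**Corollary 4.1** *Assume $E=\emptyset$ and $\bar S=\{\bar x\}$. Then $\mathcal S_{\mathcal V}$ is calm at $(\bar p,\bar x)$ if and only if $V_t$ is orthogonal to $\bar F-\bar x$ for every $t\in T^*$.*

*Proof* For $t\in T^*$, Farkas' lemma gives $-\bar a_t\in K(\bar T)$. So there is $\lambda\in\mathbb R_+^{\bar T}$ with $\lambda_t>0$ and $\sum_s\lambda_s\bar a_s=0$. Multiplying by arbitrary $h\in C_F$ shows that $\lambda$ is supported in $T^*$. Hence $J(T^*,\{0\})=T^*$ and $M(T^*)=\sum_{t\in T^*}V_t$. Now apply Theorem 4.1(iii) with $C_S=\{0\}$. □

For entrywise patterns, the condition says that every perturbed entry of an implicit equality multiplies a variable that is constant on $\bar F$. For full perturbations it becomes "$T^*=\emptyset$ or $\bar F=\{\bar x\}$", which is the characterization in Proposition 2.2.

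*Remark 4.1* The freedom of the right-hand sides of perturbed rows matters. Minimize $x_1$ subject to $-x_1\le0$, $x_2\le0$ and $\theta x_1-x_2\le0$, with only $\theta$ varying around $0$. The optimal set is always $\{0\}$. If the last right-hand side may also vary, Corollary 4.1 shows that calmness fails.

The next theorem shows that, unless P = NP, no polynomial-time test covers all optimal points. Its proof is given in Sect. 6.

**Theorem 4.2** *Suppose that $\bar p$, $\bar x\in\bar S$ and bases of the subspaces $V_t$ are given by rational numbers.*

*(i) If $\bar x\in\operatorname{ri}\bar S$, the calmness of $\mathcal S_{\mathcal V}$ at $(\bar p,\bar x)$ can be decided in polynomial time.*

*(ii) For arbitrary $\bar x\in\bar S$, deciding calmness is coNP-complete. This remains true when $E=Z=\emptyset$, $V_0=\mathbb R^n$, and the only perturbed matrix entries are some entries of a single row.*

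## 5 Applications: operative bounds and full perturbations

### 5.1 Two-sided bounds for arbitrary patterns

Let $\mathcal K_{\mathcal V}:=\{I\subset\bar T\mid-\bar c\in K(I)+M(I)\}$. For $\rho\in\mathbb R^T_+$ put

$$
\Gamma(\rho):=\max_{I\in\mathcal K_{\mathcal V}}\ \sup\{d(h,C_S)\mid \bar a_t'h\le\rho_t,\ t\in\bar T;\ \ -\bar a_t'h\le\rho_t,\ t\in I\cup E\}.
$$

Define $\rho^0_t:=0$ for $t\in Z$ and $\rho^0_t:=1$ otherwise, and let

$$
\rho^1_t:=\rho_t^0+\max\{w'\bar x\mid w\in V_t,\ \|w\|_*\le1\}.
$$

**Corollary 5.1** *For every row-wise pattern with the standard norm,*

$$
\Gamma(\rho^0)\le\operatorname{clm}\mathcal S_{\mathcal V}(\bar p,\bar x)\le\Gamma(\rho^1)\le(\|\bar x\|+1)\,\Gamma(\rho^0).
$$

*In particular, the modulus equals $\Gamma(\rho^0)$ if $V_t\perp\bar x$ for all $t\in\bar T$.*

*Proof* Let $I$ and $h$ be admissible in the definition of $\Gamma(\rho^0)$. Take $u=0$, $v_t=\bar a_t'h$ for $t\in I\cup E$, and $v_t=\rho_t^0$ otherwise. Then $q\in\mathcal V$ and $\|q\|\le1$. Lemmas 4.1 and 3.1 give the first inequality.

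By Lemma 4.1, every set $D$ occurring in (7) belongs to $\mathcal K_{\mathcal V}$. Moreover, $|v_t-u_t'\bar x|\le\rho^1_t$ when $\|q\|\le1$. So Theorem 3.1 gives the second inequality. The third holds because $\Gamma$ is monotone and positively homogeneous. □

*Remark 5.1* This contains both bounds of Proposition 2.2. Under its assumptions, $\rho^1_t=\|\bar x\|+1$ and $C_S=\{0\}$. By polarity,

$$
\max\{\|h\|\mid g'h\le1,\ g\in G\}=1/d_*(0,\operatorname{bd}\operatorname{conv}G)
$$

for every finite set $G$ with $0$ in the interior of $\operatorname{conv}G$. Under the SCQ we have $M(I)=\{0\}$ for all $I\subset\bar T$, so $\Gamma(\rho^1)$ is the right-hand side of (3), by Carathéodory's theorem. If $\bar F=\{\bar x\}$, dropping the second group of constraints in $\Gamma(\rho^1)$ gives the other bound.

### 5.2 Perturbations of all coefficients

Under full perturbations $W_k=\mathbb R^n$ for $k\ge2$, so only two of the relations $(R_k)$ remain.

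**Corollary 5.2** *Consider full perturbations with $E=\emptyset$, arbitrary norms, and any $\bar x\in\bar S$.*

*(i) $\mathcal S$ is calm at $(\bar p,\bar x)$ if and only if the SCQ holds or $\bar S=\bar F$.*

*(ii) $\operatorname{clm}\mathcal S(\bar p,\bar x)$ is the supremum of $d(h,C_S)$ over all $(q,h,D)$ such that $\|q\|\le1$, $D\subset\bar T$, system (4) holds, and there are $\lambda,\mu\in\mathbb R^{D_0}_+$ with*

$$
\lambda\ne0,\qquad \sum_{t\in D_0}\lambda_t\bar a_t=0,\qquad \sum_{t\in D_0}(\lambda_tu_t+\mu_t\bar a_t)=0.\tag{12}
$$

*Proof* (i) Under the SCQ, no nontrivial nonnegative combination of the active rows vanishes, so $M(I(h))=\{0\}$. Since $-\bar c\in K(I(h))$ implies $\bar c'h=0$, condition (ii) of Theorem 4.1 holds.

If the SCQ fails, then $T^*\neq\emptyset$, and the proof of Corollary 4.1 gives $M(T^*)=\mathbb R^n$. Condition (ii) of Theorem 4.1 then reads $C_F=C_S$, that is, $\bar F=\bar S$.

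(ii) Given a graded multiplier, let $\lambda$ consist of its weights on $L_0$, extended by zero. Relations $(R_0)$ and $(R_1)$ give (12) with some $\mu$ that is nonnegative outside $L_0$. Adding a large multiple of $\lambda$ makes $\mu\ge0$. By Theorem 3.1, the supremum is at least the modulus.

Conversely, assume (12). Put the support of $\lambda$ at level $0$, with weights $\lambda_t$. Put the remaining indices of the support of $\mu$ at level $1$, with weights $\mu_t$. If the index $0$ lies in neither support, put it at level $2$ with weight $1$. After deleting the unused indices from $D$, we have a graded multiplier, and (4) still holds. Lemma 3.1 gives the reverse inequality. □

We close with a problem for which (3) is strict. It is included to show how the formula is evaluated; compare the detailed study of an example in [6].

*Example 5.1* Consider the problem of [4, Example 4.1], under full perturbations with the Euclidean and standard norms:

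$$
\text{minimize } 10x_1\quad\text{subject to}\quad -x_1+x_2\le-1,\quad -2x_1-2x_2\le-6,\quad -x_1\le-2.
$$

Here $\bar S=\{(2,1)'\}$. The bound (3) is about $7.2361$, and it is lowered to about $7.0538$ in [4]. Put $R=1+\sqrt5$ and $\beta=(11+6\sqrt{11})/10$. We show that

$$
\operatorname{clm}\mathcal S(\bar p,\bar x)=\sqrt{\beta^2+(\beta+R)^2}\approx7.0404.\tag{13}
$$

Every $h$ in Corollary 5.2(ii) satisfies $-h_1-R/2\le h_2\le h_1+R$. If also $h_1\le\beta$, then $h$ lies in a triangle whose farthest vertex from the origin is $(\beta,\beta+R)'$. By the SCQ we may take $\lambda_0=1$ in (12). Unless $\{1,2\}\subset D$, this forces $3\in D$ and $\lambda_3=10$, with the other constraint weights zero. There are three cases.

- If $\{1,2\}\subset D$, then $h_1\le3R/4<\beta$.
- If $D=\{2,3\}$, then $|h_1|\le R$ and $|h_1+h_2|\le R/2$. Hence $\|h\|\le\sqrt{13}R/2<6$.
- If $2\notin D$, the second coordinate of the last equation in (12) gives $u_{02}+10u_{32}\le0$. Thus $u_{32}\le1/10$, and $h_1=2u_{31}+u_{32}-v_3\le2\sqrt{0.99}+1.1=\beta$.

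The point $h=(\beta,\beta+R)'$ is obtained with $D=\{3\}$, $v=(1,0,-1)'$, $\mu_0=0$, $\mu_3=10\sqrt{0.99}$ and

$$
u_0=-e_2,\qquad u_1=-\bar x/\sqrt5,\qquad u_2=0,\qquad u_3=(\sqrt{0.99},\,0.1)'.
$$

This proves (13).

## 6 Appendix: The complexity of deciding calmness

*Proof of Theorem 4.2* Each $M_k$ in (10) is spanned by input vectors. Testing whether $t\in J(I,M_k)$ requires at most two linear feasibility problems, with $\lambda_t=1$ or $\lambda_t=-1$. So $M(I)$ can be computed in polynomial time for any given $I$.

(i) The set $T^*$ can be found by linear programming. When $\bar x\in\operatorname{ri}\bar S$,

$$
C_S=\{\bar a_t\mid t\in\bar T\}^\perp,\qquad \operatorname{span}C_F=\{\bar a_t\mid t\in T^*\}^\perp .
$$

Condition (iii) of Theorem 4.1 is then equivalent to the inclusion of subspaces $\operatorname{span}C_F\subset C_S+M(T^*)^\perp$, which can be tested by Gaussian elimination.

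(ii) By Theorem 4.1 and the monotonicity of $K(\cdot)$ and $M(\cdot)$, calmness fails exactly when there is $I\subset\bar T$ such that $-\bar c\in K(I)+M(I)$ and the system

$$
h\in C_F,\qquad \bar a_t'h=0\ \ (t\in I),\qquad \bar c'h=1
$$

is consistent. Given $I$, both conditions can be checked in polynomial time. So the problem belongs to coNP.

For hardness, we use the fact that deciding whether a graph has a cut with more than $k$ edges is NP-complete [11]. The reduction is in the spirit of the hardness results for polyhedral containment in [10].

Given a nonempty graph and an integer $k$, introduce a variable $\xi_i$ for each vertex, a variable $\theta_{ij}$ for each edge, and variables $\tau,s,z$. Consider

$$
\begin{array}{ll}
\text{minimize} & s\\
\text{subject to} & 0\le\xi_i\le\tau\quad\text{for each vertex } i,\\
& \pm(\xi_i-\xi_j)\le\theta_{ij}\quad\text{for each edge } ij,\\
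& \sum_{ij}\theta_{ij}-k\tau\le s,\qquad -s\le0,\\
& z\le0,\qquad -z\le0,
\end{array}
$$

with $\bar x=0$. Let $Y$ be the coordinate subspace of the variables $(\xi,\tau)$. Take $Z=\emptyset$, $V_0=\mathbb R^n$, $V_t=Y$ for the constraint $z\le0$, and $V_t=\{0\}$ for all other constraints.

The last two constraints belong to every $I(h)$, and their rows add up to zero. Hence $M(I(h))=Y$ for all $h\in C_F=\bar F$. By the KKT conditions, $-\bar c\in K(I(h))+Y$ means that $h$ minimizes $s$ among the feasible points with the same $(\xi,\tau)$. This minimum equals

$$
\max\Big\{0,\ \sum_{ij}|\xi_i-\xi_j|-k\tau\Big\}.
$$

By Theorem 4.1, calmness fails exactly when this value is positive for some $(\xi,\tau)$ with $0\le\xi_i\le\tau$ for all $i$. In that case $\tau>0$, and we may normalize $\tau=1$. The convex function $\sum_{ij}|\xi_i-\xi_j|$ attains its maximum over the unit cube at a vertex, so this maximum is the size of a largest cut. Therefore calmness fails if and only if the graph has a cut with more than $k$ edges. □
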